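# A sharp limit on the Gaussian statistics of Wigner-Smith moments over an energy window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity with $n$ ideally coupled channels, modelled by a sufficiently large GOE or GUE Hamiltonian. As functions of the energy, the centred moments $\mathrm{Tr}\,Q(E)^\kappa$ converge in finite-dimensional distributions to a Gaussian process, whose covariances we find in closed form. We then determine over how long a window this description holds. Record a fixed number of the lowest moments at $m$ equally spaced energies, with spacing a fixed multiple of the inverse dwell time. The record is Gaussian up to an error $O(\sqrt m/n)$ in total variation. If $m\gg n^2$, its distance from every Gaussian law tends to one.

***Introduction –*** The Wigner-Smith matrix $Q(E)=-i\mathcal S^\dagger\partial_E\mathcal S$ describes the time that a wave spends in a scattering region. For a chaotic cavity with $n$ ideal channels, its inverse eigenvalues at one energy form a Laguerre ensemble [1]. Starting from this law, Cunden [2] found that the moments $\mathrm{Tr}\,Q^\kappa$ are jointly Gaussian for large $n$, and computed their covariances. Higher cumulants at one energy were obtained in [3,4].

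Statistics for a given cavity are usually collected by sweeping the energy, and here less is known. The autocorrelation of the Wigner time delay ($\kappa=1$) was computed exactly in [5,6] and semiclassically in [7]. Energy-dependent averages related to the higher moments appear in [8]; see [9] for a recent review. To our knowledge, neither the joint fluctuations of the higher moments at different energies nor the range of their Gaussian approximation has been determined.

We answer both questions. First we extend the covariance formula of [2] to two energies. We then show that the Gaussian law holds for a whole sweep of $o(n^2)$ correlation widths, and that no choice of mean and covariance rescues it on much longer sweeps. The critical window contains of order $n^3$ levels.

Our tools have several sources. Gaussian approximation of spectral statistics by integration by parts is developed in [10,11]. Total variation bounds for a growing number of traces of a unitary matrix are proved in [12]. The use of an inverse Malliavin matrix to control a density is classical; see e.g. [13]. Our recursion for products of resolvents is in the spirit of [14], and the moment argument follows [15].

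***Results –*** Let $\beta\in\{1,2\}$ and $\vartheta=2-\beta$. Let $H$ be an $N\times N$ GOE or GUE matrix with $\langle H_{ij}H_{kl}\rangle=(\delta_{il}\delta_{jk}+\vartheta\delta_{ik}\delta_{jl})/N$, and let $\Pi$ project onto the first $n$ coordinates. The standard Hamiltonian model with ideal coupling [6] is
$$\mathcal S(E)=1-2i\,\Pi(E-H+i\Pi)^{-1}\Pi ,$$
acting on the range of $\Pi$. At the band centre the Heisenberg time is $2N$ and the mean dwell time is $L=2N/n$. With the normalization of [2], set
$$\mathcal T_\kappa(\varepsilon)=\mathrm{Tr}\,[Q(\varepsilon/L)/L]^\kappa .$$
Throughout we assume that every energy considered satisfies
$$N\ge n^2(1+|\varepsilon|). \tag{1}$$
This includes the usual regime, in which $N\to\infty$ before $n\to\infty$.

Let $y(z)=\sum_{\kappa\ge1}r_\kappa z^\kappa=z+2z^2+6z^3+22z^4+\cdots$ be the generating function of the large Schröder numbers. It solves $z=y(1-y)/(1+y)$. Define
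$$\mathcal D(z,\zeta;\varepsilon)=\varepsilon^2+\big(1-y(z)-y(\zeta)\big)^2-y(z)^2y(\zeta)^2 .$$

**Theorem 1.** *As $n\to\infty$ under (1), $\langle\mathcal T_\kappa(\varepsilon)\rangle=nr_\kappa+O(1)$. Any fixed finite family of the centred variables converges, in law and in moments, to a Gaussian family. Moreover $\mathrm{Cov}(\mathcal T_\kappa(\varepsilon),\mathcal T_\ell(\varepsilon'))\to\mathcal C_{\kappa,\ell}(\varepsilon-\varepsilon')/\beta$, where*
$$\sum_{\kappa,\ell\ge1}\mathcal C_{\kappa,\ell}(\varepsilon)z^\kappa\zeta^\ell=-2z\zeta\,\partial_z\partial_\zeta\log\mathcal D(z,\zeta;\varepsilon). \tag{2}$$

| $(\kappa,\ell)$ | $\mathcal C_{\kappa,\ell}(\varepsilon)$, with $x=1/(1+i\varepsilon)$ | $\varepsilon=0$ |
|---|---|---|
| (1,1) | $4\,\mathrm{Re}\,x^2$ | 4 |
| (1,2) | $8\,\mathrm{Re}(2x^2+x^3)$ | 24 |
| (1,3) | $12\,\mathrm{Re}(6x^2+4x^3+x^4)$ | 132 |
| (2,2) | $8\,\mathrm{Re}(8x^2+8x^3+3x^4)+8x\bar x$ | 160 |
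| (2,3) | $48\,\mathrm{Re}(6x^2+7x^3+4x^4+x^5)+48x\bar x+24(x\bar x)^2$ | 936 |

*Table I. The first covariance functions generated by (2).*

Fix an integer $q\ge1$ and a spacing $h>0$, and consider the record
$$\mathbf T=\big(\mathcal T_\kappa(jh)\big)_{1\le\kappa\le q,\ 1\le j\le m}.$$
Let $\gamma$ be the Gaussian law with mean $\langle\mathbf T\rangle$ and the limiting covariances of Theorem 1.

**Theorem 2.** *There are $C$ and $n_0$, depending only on $q$ and $h$, such that for $n\ge n_0$, $m\ge1$ and $N\ge n^2(1+mh)$,*
$$d_{\rm TV}(\mathbf T,\gamma)\le C\,\frac{\sqrt m}{n}. \tag{3}$$
*Under the same assumptions, every Gaussian law $\gamma'$ on $\mathbb R^{qm}$ satisfies*
$$d_{\rm TV}(\mathbf T,\gamma')\ge1-C\left(\frac{n^2}{\min(m,n^3)}\right)^{1/13}. \tag{4}$$

Thus the best Gaussian approximation has error tending to zero if $m/n^2\to0$, and to one if $m/n^2\to\infty$. The Wigner time delay alone detects the failure.

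***Derivation –*** For a random quantity, $Y=O(b)$ means $\langle|Y|^p\rangle^{1/p}\le C_pb$ for every $p$ and all $n\ge n_0(p)$. Such bounds are always uniform in $N$ and in the energies, subject to (1). We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert-Schmidt norms.

Put $\Lambda=L\Pi$. A *letter* is a matrix
$$K_s(\varepsilon)=(iLH-i\varepsilon+s\Lambda)^{-1},\qquad s=\pm1 .$$
We have $K_-=-K_+^\dagger$ and $\partial_\varepsilon K_s=iK_s^2$. Two letters with parameters $(s_a,\varepsilon_a)$ and $(s_b,\varepsilon_b)$ obey
$$K_a-K_b=i(\varepsilon_a-\varepsilon_b)K_aK_b-(s_a-s_b)K_a\Lambda K_b. \tag{5}$$
Differentiating $\mathcal S$ gives $Q/L=2\Lambda^{1/2}K_+^\dagger K_+\Lambda^{1/2}$. Since $2K_+\Lambda K_+^\dagger=K_+-K_-$,
$$\mathcal T_\kappa=\mathrm{Tr}(K_+-K_-)^\kappa .$$
A *word* of length $k$ is a product $w=K_1M_1K_2\cdots M_{k-1}K_k$ of letters, with each $M_j\in\{1,\Lambda\}$. A *word trace* is $\mathrm{Tr}\,w$ or $\mathrm{Tr}\,\Lambda w$. Constants may depend on word lengths.

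*1. A priori bounds.* We first show that
$$\|K\|=O(1),\qquad\|K\|_2=O(\sqrt n),\qquad\mathrm{Tr}\,K=O(n). \tag{6}$$
It suffices to take $s=+1$. Put $E=\varepsilon/L$, and split $H$ into its $n\times n$ corner, the complementary corner $H'$, and the $(N-n)\times n$ block $B$. We quote two facts about $H'$.

- An interval $I$ contains at least $k$ eigenvalues with probability at most $(CN|I|)^k/k!$ [16].
- For $|E|\le1$ and small $\eta>0$, $\mathrm{Tr}(E+i\eta-H')^{-1}=O(N+1/\eta)$ ([15], Theorem 1.1 and Remark 1.3).

Call the $\lfloor n/2\rfloor$ eigenvalues of $H'$ closest to $E$ *near*, and the others *far*. Let $R$ be the inverse of $E-H'$ on the far eigenspace. By the first fact, the reciprocal of the $k$th smallest distance to $E$ is $O(N/k)$ for $k>n/2$. Hence $\|R\|=O(L)$ and $\|R\|_2=O(\sqrt nL)$. With $\eta=1/L$, $\mathrm{Tr}R$ differs from $\mathrm{Re}\,\mathrm{Tr}(E+i\eta-H')^{-1}$ by at most $n/\eta+\eta\|R\|_2^2$. Thus $\mathrm{Tr}R=O(N)$.

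In the eigenbasis of $H'$, the block $B$ has independent Gaussian entries of variance $1/N$ and is independent of the eigenvalues. Bernstein's inequality and a net of the unit sphere give, for any real diagonal $A$ independent of $B$,
$$\|B^\dagger AB-N^{-1}\mathrm{Tr}A\|\le O(1)\,(\sqrt n\|A\|_2+n\|A\|)/N .$$
Taking $A=R$ and $A=R^2$ yields $\|B_{\rm far}^\dagger RB_{\rm far}\|=O(1)$ and $\|RB_{\rm far}\|=O(\sqrt L)$. The least singular value of the $n\times\lfloor n/2\rfloor$ matrix $B_{\rm near}^\dagger$ is below $t/\sqrt L$ with probability at most $(Ct)^{n/2}$ [17]. Its reciprocal is therefore $O(\sqrt L)$.

Suppose $t=1/\|K\|\le1$. There is a unit vector $(a,b)$, with $a$ in the range of $\Pi$, whose image $f$ under $E-H+i\Pi$ has norm $t/L$. The imaginary part of the quadratic form gives $|a|^2\le t/L$. The first $n$ rows then give $|B^\dagger b|\le O(1)\sqrt{t/L}$. The far rows give $b_{\rm far}=R(f_{\rm far}+B_{\rm far}a)$, so
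$$|b_{\rm far}|\le O(1)\sqrt t,\qquad|B_{\rm far}^\dagger b_{\rm far}|\le O(1)\sqrt{t/L}.$$
Consequently $|B_{\rm near}^\dagger b_{\rm near}|\le O(1)\sqrt{t/L}$, and $|b_{\rm near}|\le O(1)\sqrt t$. Adding the three components gives $1\le O(1)\sqrt t$, which is the first bound in (6). By the Schur complement formula, $K-iR/L$ has rank at most $2n$. The other two bounds follow.

From $K_++K_+^\dagger=2K_+\Lambda K_+^\dagger=2K_+^\dagger\Lambda K_+$ we get $\|K\Lambda^{1/2}\|^2,\|\Lambda^{1/2}K\|^2\le\|K\|$ and $\|\Lambda^{1/2}K\Lambda^{1/2}\|\le1$. These matrices have rank at most $n$. Splitting each $\Lambda$ between its two neighbours, we conclude that *every word trace is $O(n)$*.

*2. Integration by parts.* For $v=w$ or $v=\Lambda w$, let $D_v$ be the complex vector field on Hamiltonians determined by $D_v(iLH)=-(v+\vartheta v^T)/n$. On letters,
$$D_vK=n^{-1}K(v+\vartheta v^T)K .$$
Write $v=A_jK_jB_j$ to single out the $j$th letter. Gaussian integration by parts gives $\langle\delta(v)F\rangle=\langle D_vF\rangle$, where
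$$\delta(v)=\frac{\mathrm{Tr}(v\,iLH)}{2L}-\frac1n\sum_{j=1}^k\Big[\mathrm{Tr}(A_jK_j)\,\mathrm{Tr}(K_jB_j)+\vartheta\,\mathrm{Tr}(A_jK_jB_j^TK_j)\Big]. \tag{7}$$
Here $F$ is any smooth function of word traces that grows polynomially, together with its derivatives. To justify the identity, replace $K$ by $(K^{-1}+s\eta)^{-1}$. Its norm is at most $\|K\|$, because $sK$ has nonnegative Hermitian part. Then let $\eta\downarrow0$, using (6). We extend $D_v$ and $\delta(v)$ linearly in $v$.

Call a term *small* if it is a word trace with a coefficient $O(1/n)$. Letters are symmetric when $\beta=1$, so the last term in (7) is small. For the first term, use $K_k\,iLH=1+i\varepsilon_kK_k-s_kK_k\Lambda$, together with $\Lambda^2=L\Lambda$ and (1). Up to small terms, it has the following values.

- For $v=w$, it is $n/4$ if $k=1$, and zero otherwise.
- For $v=\Lambda w$, it is $-\frac12s_k\mathrm{Tr}\Lambda w$. To this one adds $n/2$ if $k=1$, or $\frac12\mathrm{Tr}(\Lambda K_1M_1\cdots K_{k-1})$ if $M_{k-1}=\Lambda$.

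Word traces are closed under complex conjugation, up to sign. By Step 1, $D_v$ maps each of them to an $O(1)$ quantity. Hence $D_v\delta$ and $D_v\bar\delta$ are $O(1)$, where $\delta=\delta(v)$. Taking $F=\delta^{p-1}\bar\delta^{\,p}$ and applying Hölder's inequality, we obtain
$$\delta(v)=O(1). \tag{8}$$

Write $\mathring W=W-\langle W\rangle$. An *observable* is a polynomial in centred word traces, with bounded degree, number of terms and word lengths, and with bounded deterministic coefficients.

**Lemma.** *Every word trace $W$ satisfies*
$$W=n\mu(W)+O(1),\qquad\mathring W=\delta(v_W)+\Phi_W/n. \tag{9}$$
*Here $\Phi_W$ is an observable, and $v_W$ is a finite linear combination of matrices $w'$ and $\Lambda w'$. Both involve only the energies occurring in $W$. The number $\mu(W)$ and the coefficients of $v_W$ are independent of $n,N$ and bounded uniformly in the energies.*

*Proof.* For $k=1$, (7) and (8) give $(\mathrm{Tr}K)^2=n^2/4+O(n)$. Since $\mathrm{Re}(s\,\mathrm{Tr}K)\ge0$, this forces $\mathrm{Tr}K=sn/2+O(1)$. The equation for $\delta(\Lambda K)$ then gives $\mathrm{Tr}\Lambda K=sn/2+O(1)$.

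For $k\ge2$ put $W=\mathrm{Tr}\,w$ and $W'=\mathrm{Tr}\Lambda w$. Isolate $j=1$ and $j=k$ in (7), and apply (5) to the cyclically adjacent pair $K_k,K_1$. This yields
$$\begin{aligned}
\tfrac12(s_1+s_k)W&=-\delta(w)+\cdots+O(1),\\
\tfrac12s_1W+s_kW'&=-\delta(\Lambda w)+\cdots+O(1),\\
i(\varepsilon_k-\varepsilon_1)W-(s_k-s_1)W'&=\cdots .
\end{aligned}$$
The dots stand for shorter word traces and for products of two shorter traces divided by $n$, all with bounded coefficients.

If $s_1=s_k$, the first equation determines $W$. Otherwise, twice the second plus the third determines $[s_1+i(\varepsilon_k-\varepsilon_1)]W$, and this coefficient has modulus at least one. In both cases the second equation then determines $W'$. Induction on $k$ proves the first claim.

Now substitute $n\mu+\Xi$ for every trace in the exact equations just used, including those for $k=1$. The terms of order $n$ cancel. The terms linear in the $\Xi$'s form a triangular system with the same leading coefficients. What remains are constants and observables divided by $n$. Solving the system and subtracting averages, with $\langle\delta\rangle=0$, proves the second claim. ∎

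We abbreviate $\mu(\mathrm{Tr}\,v)$ to $\mu(v)$.

*3. Locality in energy.* Suppose all letters of $v$ have the same energy $\varepsilon$. Let $W$ be a word trace, and let $\omega$ be the maximum of $(1+|\varepsilon-\varepsilon'|)^{-1}$ over its energies $\varepsilon'$. Each trace in $nD_vW$ contains a letter of $v$ directly adjacent to a letter of $W$. If their energies differ by at least one, solve (5) for their product. Applying (9) to the resulting traces gives
$$D_vW=\omega\,(c+\Phi/n). \tag{10}$$
Here $c$ is bounded and independent of $n,N$, and $\Phi$ is an observable of degree at most one in the energies involved.

For traces at one energy each, (9) and (10) give Wick's recursion for the joint moments, with errors $O(1/n)$. This proves the Gaussian convergence in Theorem 1. It also shows that the limiting covariances vanish as the energy separation tends to infinity.

We shall need one finer estimate. Let $\Phi=\mathring W\Phi_1$ be a monomial at energy $\varepsilon$, and let $\Phi'$ be an observable at $\varepsilon'$. With covariance understood bilinearly,
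$$\mathrm{Cov}(\Phi,\Phi')=\langle\Phi_1D_{v_W}\Phi'\rangle+\mathrm{Cov}\big(D_{v_W}\Phi_1+\Phi_W\Phi_1/n,\ \Phi'\big). \tag{11}$$
The first term is $O(\omega)$. In the second, the left argument is an observable of lower degree plus an observable divided by $n$, both at energy $\varepsilon$. Induct on the degree, and then repeat the argument on the terms divided by $n$. For any two observables at $\varepsilon$ and $\varepsilon'$ this gives
$$\mathrm{Cov}(\Phi,\Phi')=O(\omega+n^{-2}). \tag{12}$$

*4. Averages and covariances.* Let $K_0=\mathrm{diag}(K_{s_a}(\varepsilon_a))$ be a block diagonal matrix of letters, and put $\sigma=\mathrm{diag}(s_a)$ and $\hat\varepsilon=\mathrm{diag}(\varepsilon_a)$. For a matrix $B$ of formal variables acting on the block index, set
$$\mathcal K=K_0+K_0BK_0+\cdots=(iLH+\sigma\Lambda-i\hat\varepsilon-B)^{-1}.$$
Define $g=2\mu(\mathcal K)$ and $\lambda=\mu(\Lambda\mathcal K)$ entry by entry, and let $\mathrm{tr}$ denote the trace over the block index. The terms of order $n$ in $\delta(\mathcal K)$, in $\delta(\Lambda\mathcal K)$ and in $\mathrm{Tr}[\mathcal K,\mathcal K^{-1}]=0$ must vanish. Hence
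$$g^2=1,\qquad\lambda=(g+\sigma)^{-1},\qquad2[\lambda,\sigma]=[g,B+i\hat\varepsilon]. \tag{13}$$
These have the form of Nazarov's circuit equations for a ballistic contact [18]. Starting from $g=\sigma$ at $B=0$, they determine $g$ order by order. Indeed, the first fixes the entries with $s_a=s_b$, and the last fixes the others.

Take first $K_0=\mathrm{diag}(K_+(\varepsilon),K_-(\varepsilon))$ and $B=zJ$, where $J=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$. Then $\mathrm{Tr}\,\mathrm{tr}(B\mathcal K)=\sum_{\kappa\ge1} z^\kappa\mathcal T_\kappa$. With $y=y(z)$, the matrix
$$g=\frac{(1-y^2)\sigma-2zJ}{(1-y)^2}$$
satisfies $g^2=1$ and $(g+\sigma)^2=4/(1-y^2)$, and therefore solves (13). Since $\frac12\mathrm{tr}(Bg)=y$, we get $\mu(\mathcal T_\kappa)=r_\kappa$. In a suitable eigenbasis of $g$,
$$g=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad2\lambda=\begin{pmatrix}1&iy\\iy&-1\end{pmatrix},\quad B=y\begin{pmatrix}1&i\\i&-1\end{pmatrix}. \tag{14}$$

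Next take two such blocks, with parameters $(z,\varepsilon_1)$ and $(\zeta,\varepsilon_2)$, and put $\varepsilon=\varepsilon_1-\varepsilon_2$. Couple them by an upper right block $Y$ in $B$. The upper right block of $g$ is then $\varphi=2\mu(\mathcal K_1Y\mathcal K_2)$. Using $\sigma\lambda=\lambda g$ and $\lambda\sigma=g\lambda$, equations (13) give $g_1\varphi=-\varphi g_2$ and
$$4\lambda_1g_1\varphi\lambda_2+B_1\varphi-\varphi B_2+i\varepsilon\varphi=g_1Y-Yg_2 .$$
In the bases (14), $\varphi$ is off-diagonal. With $u=1-y_1-y_2$, its entries satisfy
$$\begin{pmatrix}u-i\varepsilon&-y_1y_2\\-y_1y_2&u+i\varepsilon\end{pmatrix}\begin{pmatrix}\varphi_{12}\\\varphi_{21}\end{pmatrix}=-2\begin{pmatrix}Y_{12}\\Y_{21}\end{pmatrix}. \tag{15}$$
The determinant is $\mathcal D$. Taking the trace of the linear map $Y\mapsto g_1\varphi/2$, we find
$$\mu\big(\mathrm{tr}(g_1\mathcal K_1)\,\mathrm{tr}\,\mathcal K_2\big)=-2i\varepsilon/\mathcal D .$$

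For each block put $F=\sum_{\kappa\ge1} z^\kappa\mathcal T_\kappa/\kappa=-\mathrm{Tr}\,\mathrm{tr}\log(1-BK_0)$. Then
$$\partial_\varepsilon F=i\,\mathrm{Tr}\,\mathrm{tr}(\mathcal K-K_0),\qquad D_vF=\frac2{\beta n}\mathrm{Tr}\big[v\,\mathrm{tr}(\mathcal K-K_0)\big].$$
For $\beta=1$ we used that $\mathrm{tr}(\mathcal K-K_0)$ is symmetric. This holds because $F$, as a function of an arbitrary matrix $H$, is invariant under transposition.

Linearizing (7) shows that the centred part of $\mathrm{Tr}\,\mathrm{tr}\,\mathcal K_1$ equals $-\delta(\mathrm{tr}\,g_1\mathcal K_1)+O(1/n)$. Therefore, in the coefficients of $z^\kappa\zeta^\ell$ with $\kappa,\ell\ge1$,
$$\mathrm{Cov}(\partial_{\varepsilon_1}F_1,F_2)\longrightarrow-\frac2\beta\,\partial_\varepsilon\log\mathcal D ,$$
uniformly on compact sets of energies. Integrate in $\varepsilon_1$. The constant of integration is zero, since the limiting covariances and these coefficients of $\log\mathcal D$ all vanish at infinity. This completes the proof of Theorem 1.

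*5. The upper bound.* Let $\Sigma$ be the covariance matrix of $\gamma$. We first claim that
$$c\le\Sigma\le C\quad\text{uniformly in }m, \tag{16}$$
with $c>0$. The upper bound follows from $\mathcal C_{\kappa,\ell}(\varepsilon)=O((1+|\varepsilon|)^{-2})$. For the lower bound put $\alpha=(u^2-y_1^2y_2^2)^{1/2}$. By (2),
$$\mathcal C_{\kappa,\ell}(\varepsilon)=4\kappa\ell\int_0^\infty\cos(\varepsilon t)\,[z^\kappa\zeta^\ell]e^{-t\alpha}\,\frac{dt}t .$$
Write $e^{-t\alpha}=e^{-t}e^{t(y_1+y_2)}e^{t(u-\alpha)}$. The series $u-\alpha$ is a positive combination of the terms $(y_1y_2)^{2j}u^{1-2j}$, $j\ge1$, and
$$u^{-1}=\sum_{j\ge0}\frac{(y_1y_2)^j}{[(1-y_1)(1-y_2)]^{j+1}} .$$
Thus $e^{-t\alpha}$ is a positive combination of products $f(z)f(\zeta)$ of real series. Among the $f$'s are $e^{ty}$, which has a nonzero linear term, and $e^{ty}y^{j+2}(1-y)^{-j-1}$, which begins at order $j+2$, for every $j\ge0$. Hence the matrix $([z^\kappa\zeta^\ell]e^{-t\alpha})_{1\le\kappa,\ell\le q}$ is positive definite for every $t>0$. Restricting the integral to $2\pi/h\le t\le4\pi/h$ and using Parseval's identity proves (16).

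To prove (3) we may assume $m\le n^2$. Put $\eta=\sqrt m/n$, $X=\mathbf T-\langle\mathbf T\rangle$ and $P=\Sigma^{-1}$. For components $a,b$ let $\omega_{ab}=(1+|\varepsilon_a-\varepsilon_b|)^{-1}$. Then $\sum_b\omega_{ab}^2\le C$ and $\sum_b\omega_{ab}\le C\log n$.

Let $D_a$ and $\delta_a$ be the real parts of the $D_v$ and $\delta(v)$ that the Lemma assigns to $X_a$. Define $\rho$, $A$ and $Z$ by
$$X_a=\delta_a+\rho_a,\qquad A_{ab}=D_aX_b=\Sigma_{ab}+Z_{ab}.$$
Write $|Df|^2=\sum_c(D_cf)^2$ and $|D^2f|^2=\sum_{c,d}(D_cD_df)^2$. Repeated use of (10) gives
$$\rho_a=O(1/n),\qquad D_b\rho_a,\ Z_{ab},\ |DZ_{ab}|=O(\omega_{ab}/n),\qquad|D^2Z_{ab}|=O(\omega_{ab}/n^2). \tag{17}$$
The matrices $Z$ and $(D_b\rho_a)$ have at most $qn^2$ rows and columns, each with absolute sum $O(n^{-1}\log n)$. Since this holds in all moments, both matrices have operator norm $O(n^{-3/4})$.

Let $\chi\in[0,1]$ be a fixed smooth function of $\|Z\|_2^2$, equal to one for $\|Z\|_2\le c/4$ and to zero for $\|Z\|_2\ge c/2$. On its support $\|A^{-1}\|\le2/c$. By (17), $\langle1-\chi\rangle\le C\eta^2$ and $|D\chi|=O(\eta)$.

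For a random matrix $M$ define the vector $\delta[M]_b=\sum_a(M_{ba}\delta_a-D_aM_{ba})$. For a smooth bounded vector field $\psi$ with bounded derivative, integration by parts gives
$$\langle\chi\,\mathrm{div}\,\psi(X)\rangle=\langle\psi(X)\cdot\delta[\chi A^{-1}]\rangle. \tag{18}$$
Since $A^{-1}=P-PZP+PZPZA^{-1}$,
$$\delta[\chi A^{-1}]-\chi PX=-\chi P\rho-A^{-1}D\chi-\chi P\,\delta[ZP]+\chi P\,\delta[ZPZA^{-1}]. \tag{19}$$
We show that each term has mean Euclidean norm at most $C\eta$. This is clear for the first two.

For the third term, the triangle inequality would lose a logarithm, so we integrate by parts. Fix $c$, and put $f_a=Z_{ca}$, $\tilde D=PD$ and $\tilde\delta=P\delta$. Two integrations by parts give
$$\langle\delta[ZP]_c^2\rangle=\sum_{a,b}\big\langle f_af_b\,\tilde D_b\tilde\delta_a+(\tilde D_af_b)(\tilde D_bf_a)+f_b[\tilde D_a,\tilde D_b]f_a\big\rangle .$$
The matrix $(D_b\delta_a)=A-(D_b\rho_a)$ has norm $O(1)$, so the first sum is $O(n^{-2})$. The second is at most $C\sum_a\langle|Df_a|^2\rangle=O(n^{-2})$. The third is at most $C\sum_{a,b}\langle|f_b||D^2f_a|\rangle=O(n^{-3}\log^2n)$. Summing over $c$ gives the required bound.

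For the fourth term, work on the support of $\chi$. The part without derivatives is at most $C\|Z\|^2|\delta|=O(n^{-3/2}\sqrt m)$. For the rest, note that
$$D_a(ZPZA^{-1})=(D_aZ)PZA^{-1}+ZP(1-ZA^{-1})(D_aZ)A^{-1}.$$
For any matrix $M$,
$$\Big|\sum_{a,d}(D_aZ_{cd})M_{da}\Big|\le\|M\|\sum_d|DZ_{cd}|=\|M\|\,O(n^{-1}\log n).$$
Each derivative term carries one more factor $Z$, so together they contribute $O(n^{-3/4}\eta\log n)$. We conclude from (18) and (19) that
$$\big|\big\langle\chi\,(\mathrm{div}\,\psi(X)-PX\cdot\psi(X))\big\rangle\big|\le C\eta\sup|\psi|. \tag{20}$$

Finally, let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. Let $U_t$ be the Ornstein-Uhlenbeck semigroup of $\mathcal N(0,\Sigma)$, and set $\psi=-\Sigma\int_0^\infty\nabla U_t\phi\,dt$. Then $\mathrm{div}\,\psi-Px\cdot\psi$ equals $\phi$ minus its Gaussian mean. Mehler's formula gives $|\Sigma^{1/2}\nabla U_t\phi|\le(e^{2t}-1)^{-1/2}$. Hence $|\psi|\le\frac\pi2\|\Sigma\|^{1/2}$ in every dimension. Inserting $\psi$ into (20) and removing $\chi$ proves (3).

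*6. The lower bound.* Discarding coordinates cannot increase total variation, so we may take $q=1$ and $m\le n^3$. Our test statistic is $S=\sum_jX_j^3$.

We first compute its mean. At one energy write $K=K_+$ and $\bar K=K_-$, and put $V=K+\bar K$ and $b=2/\beta$. Let $Y_\pm$ be the centred traces of $K_\pm$, so that $X=Y_+-Y_-$. Equation (7) gives
$$X=-\delta(V)-(Y_+^2+Y_-^2+\Phi)/n,$$
with $\Phi$ an observable of degree at most one. By Wick's rule with its $O(1/n)$ error,
$$\langle X^3\rangle=-2\,\mathrm{Cov}(X,D_VX)-\frac2n\sum_\pm\mathrm{Cov}(X,Y_\pm)^2+O(n^{-2}). \tag{21}$$
Here $D_VX=(2b/n)\,\mathrm{Re}\,\mathrm{Tr}(K^3-K\bar K^2)$. Also, $\mathrm{Cov}(X,W)=-\langle D_VW\rangle+O(1/n)$ for every word trace $W$.

Differentiating $\mu(K)=1/2$, and (15) at $z=\zeta=0$, with respect to the energies gives
$$\mu(K^j)=0\quad(j\ge2),\qquad\mu(K^{j+1}\bar K^{l+1})=(-1)^{l+1}\binom{j+l}j .$$
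Expanding $\mu((K-\bar K)^4)=22$ then gives $\mu(K\bar KK\bar K)=3$. The terms of order $n$ in $\delta(\bar KK\bar KK\bar K)$ give $\mu(K\bar KK\bar K^2)=1-2\cdot3=-5$. Up to $O(1/n)$, it follows that
$$\mathrm{Cov}(X,Y_\pm)=\pm b,\qquad\mathrm{Cov}(X,\mathrm{Tr}K^3)=3b,$$
$$\mathrm{Cov}(X,\mathrm{Tr}K\bar K^2)=-b\big[\mu(K^3\bar K^2)+3\mu(K\bar KK\bar K^2)+2\mu(K\bar K^4)\big]=10b .$$
Substitution in (21) yields
$$\langle X^3\rangle=\frac{96}{\beta^2n}+O(n^{-2}). \tag{22}$$
In particular, $\langle S\rangle\ge2m/n$ for large $n$.

Next apply (11) to $X_i$ and to $X_i^3$, and estimate the terms divided by $n$ with (12). By (10), $D_iX_j=O(\omega_{ij}^2+\omega_{ij}/n)$. This gives
$$|\mathrm{Cov}(X_i,X_j)|+|\mathrm{Cov}(X_i^3,X_j^3)|\le C\big(\omega_{ij}^2+\omega_{ij}/n+n^{-3}\big).$$
Because $m\le n^3$, we have $\mathrm{Var}\,S\le Cm$, and $\mathrm{Var}(e\cdot X)\le C$ for every unit vector $e$.

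Let $X'$ be any Gaussian vector, and suppose $\theta=1-d_{\rm TV}(X,X')>0$. For every Borel set $\mathcal A$,
$$\theta\le\Pr(X\notin\mathcal A)+\Pr(X'\in\mathcal A). \tag{23}$$
Chebyshev's inequality and (23) give $\Pr(|e\cdot X'|\le C\theta^{-1/2})\ge\theta/2$ for every unit $e$. The bound on a Gaussian density then shows that $e\cdot X'$ has standard deviation at most $C\theta^{-3/2}$. Chebyshev's inequality in turn gives $|\langle e\cdot X'\rangle|\le C\theta^{-2}$. Thus, with $M=C\theta^{-2}$, the mean of $X'$ has Euclidean norm at most $M$, and its covariance has operator norm at most $M^2$.

It follows that $S'=\sum_jX_j'^3$ satisfies $|\langle S'\rangle|\le4M^3\sqrt m$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,S'\le CM^6m$. Now use (23) with $\mathcal A=\{\sum_jx_j^3\ge m/n\}$:
$$\theta\le C\,\theta^{-12}\,n^2/m .$$
This is (4), and Theorem 2 is proved.

***Comparison with known values –*** The derivation did not use the Laguerre law, so earlier results provide independent checks. The last column of Table I agrees with the covariance table of [2]. The first row, $4(1-\varepsilon^2)/(1+\varepsilon^2)^2$, is the known many-channel autocorrelation of the Wigner time delay [5,7]. The coefficient $96/\beta^2$ in (22) agrees with the third cumulant in [3,4].

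***Conclusions –*** For ideal contacts and $\beta=1,2$, the Gaussian law of [2] extends from one energy to equally spaced records of $o(n^2)$ correlation widths, with the covariances (2). The exponent two cannot be improved. Each reading carries a skewness of order $1/n$, and after about $n^2$ readings the accumulated skewness exceeds the statistical noise. We have not treated $\beta=4$ or non-ideal contacts, nor computed the limiting distance when $m/n^2$ tends to a positive constant.

**References**

[1] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).

[2] F. D. Cunden, Phys. Rev. E **91**, 060102(R) (2015); arXiv:1412.2172.

[3] F. Mezzadri and N. J. Simm, Commun. Math. Phys. **324**, 465 (2013).

[4] F. D. Cunden, F. Mezzadri, N. Simm and P. Vivo, J. Phys. A **49**, 18LT01 (2016).

[5] N. Lehmann, D. V. Savin, V. V. Sokolov and H.-J. Sommers, Physica D **86**, 572 (1995).

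[6] Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997).

[7] R. O. Vallejos, A. M. Ozorio de Almeida and C. H. Lewenkopf, J. Phys. A **31**, 4885 (1998).

[8] G. Berkolaiko and J. Kuipers, arXiv:0910.0060; M. Novaes, arXiv:1507.05524.

[9] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[10] G. Lambert, M. Ledoux and C. Webb, arXiv:1706.10251.

[11] J. Angst, R. Herry, D. Malicet and G. Poly, arXiv:2403.17211.

[12] K. Johansson and G. Lambert, arXiv:2002.01879.

[13] I. Nourdin, G. Peccati and Y. Swan, J. Funct. Anal. **266**, 3170 (2014).

[14] G. Cipolloni, L. Erdős and D. Schröder, *Optimal multi-resolvent local laws for Wigner matrices*, Electron. J. Probab. **27** (2022).

[15] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022); arXiv:2103.06841.

[16] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).

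[17] Z. Chen and J. J. Dongarra, SIAM J. Matrix Anal. Appl. **27**, 603 (2005).

[18] Yu. V. Nazarov, Superlattices Microstruct. **25**, 1221 (1999).
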